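# The Price of Irrevocable Noise in Fair Feature Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that acquires features over several rounds can add noise to keep its data equally predictive for all protected groups. A column that has been released, however, cannot be withdrawn. We ask what this costs in ranking error, $1-\mathrm{AUC}$, compared with a firm that may start afresh in every round. For the noisy fairAUC procedure of Fong, Kumar, Mehrotra and Vishnoi, the cost is unbounded. For the best procedure, it depends on the fairness criterion. Equal AUCs can be maintained at no cost. Equal ROC curves can be maintained at a constant factor, whatever the numbers of rounds and groups, and this factor cannot be one. Equal class-conditional distributions cost a factor of exactly $G^2$ for $G$ groups. If performance under this last criterion is measured by $\mathrm{AUC}-\frac12$, the best online procedure for two groups and $T$ rounds retains a fraction $\Theta(1/\sqrt T)$. The guarantees do not assume normality. The ROC procedure is based on a divisible sandpile.

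## 1 Introduction

Consider a bank that buys a new customer feature every quarter and passes it to its lending teams. The feature may predict repayment better for one group than for another. Fong et al. (2021) propose *noisy fairAUC* for this situation. It blurs each new feature for the group that would otherwise be ahead, and they prove that the bias in AUC then never increases.

Their analysis compares each round with the previous one. But the lending teams keep the old columns and can combine them with the new ones. What the bank releases today therefore restricts what it can fairly release tomorrow. This raises the following question.

> *If the accumulated data must be fair after every round, and nothing can be taken back, how much AUC is lost relative to the best fair data set that could be built from scratch in that round?*

### Our Contribution

We define the *price* of a procedure as the worst ratio, over rounds, between its ranking error and that of the best fair data set built from scratch. The table gives the best price that can be guaranteed.

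| Requirement in every round | Price | Result |
|---|---|---|
| Non-increasing bias, each feature blurred on its own | unbounded | Proposition 4.1 |
| Equal AUCs | $1$ | Proposition 4.2 |
| Equal ROC curves | between $17/16$ and $\min\{G^2,93\}$ | Theorem 4.3 |
| Equal class-conditional distributions (separation) | exactly $G^2$ | Theorem 4.4 |
| Separation, normal features with equal class covariances | $1$ | Proposition 4.6 |

The upper bounds hold for any number of rounds and need no knowledge of future features. The lower bounds use only two rounds, and they hold even if the future is known.

Our main result is that the price of equal ROC curves stays bounded as the number of groups grows. Making the best fair release in every round does not achieve this, since that rule can lose a factor of $G^2$. Our procedure instead keeps all likelihood ratios on a coarse grid and moves them by a rule whose outcome is the same for every group.

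A bound on ranking error says little when AUC is near $\frac12$. Theorem 4.5 determines the cost of separation in that regime for two groups, up to a constant factor.

## 2 Related Literature

### 2.1 Fairness Through Noise

The closest work is Fong et al. (2021), from which we take the multi-round setting and the idea of tuning noise by continuity. For a single release, Hardt et al. (2016) show that equalized odds can be achieved exactly on the intersection of the groups' ROC regions. This is our benchmark. Strack and Yang (2024) characterize single signals that reveal nothing about a protected attribute. Dwork and Ilvento (2019) and Blum et al. (2018) show that combining fair components can destroy fairness. We know of no earlier bound on the AUC lost by keeping a growing data set fair.

### 2.2 Sequential Release

Greenshtein (1996) extends the comparison of experiments of Blackwell (1953) to sequences. In differential privacy, Koufogiannis et al. (2016) and Whitehouse et al. (2022) correlate noise over time so that early releases cost nothing later. Proposition 4.6 adapts that idea. The upper bound in Theorem 4.5 uses the square-root accumulation of small leaks familiar from Dwork et al. (2010).

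### 2.3 Tools

Formula (1) below appears in equivalent forms in Barrett et al. (1998) and Chen et al. (2021). The divisible sandpile is due to Levine and Peres (2009) and is related to the filling scheme of Rost (1971). We use the standard least-action argument for sandpiles. The new step is to show that every group can carry out the same sandpile using only its own features.

## 3 Preliminaries and Assumptions

### 3.1 Preliminaries

An *experiment* $E$ is a finite list of *mass vectors* $(p(x),q(x))\in\mathbb R_{\ge0}^2$. For a feature, these are the probabilities of the value $x$ given $Y=1$ and given $Y=0$. We also allow lists whose total is not $(1,1)$.

The AUC of a feature is that of its best score, the likelihood ratio $p/q$, with ties counted as one half. We call $\gamma=1-\mathrm{AUC}$ the *ranking error* and $\mathrm{AUC}-\frac12$ the *lift*. We use four standard facts.

**Inner product.** We have
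$$\gamma(E)=\tfrac12\langle E,E\rangle,\qquad \langle E,E'\rangle:=\sum_{x,x'}\min\{p(x)q'(x'),\,p'(x')q(x)\}.\tag{1}$$
This form is nondecreasing in every mass. It satisfies the Cauchy–Schwarz inequality, because it equals $\int_0^\infty f_E(s)f_{E'}(s)\,ds$ with $f_E(s)=\sum_x q(x)\mathbb I[p(x)>sq(x)]$.

**Error sets.** Let $\mathcal C(E)\subseteq\mathbb R_{\ge0}^2$ consist of the (false positive, false negative) masses of all randomized tests, together with all coordinatewise larger points. This is a convex polygonal set. If $E$ has total $(P,Q)$, its boundary runs from $(0,P)$ to $(Q,0)$ along the vectors $(q(x),-p(x))$, sorted by slope. Concatenating lists adds their error sets. The area of the part of the quadrant outside $\mathcal C(E)$ is $\gamma(E)$.

**Blackwell's theorem (1953).** If $E$ and $E'$ have the same total, then $E'$ is the image of $E$ under a Markov kernel if and only if $\mathcal C(E')\subseteq\mathcal C(E)$. In particular, experiments $E_1,\dots,E_G$ with the same total can all be mapped to one experiment with error set $\bigcap_g\mathcal C(E_g)$. We call it their *meet*.

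**Lift.** The optimal ROC curve is concave, and its greatest height above the diagonal is $\frac12\|p-q\|_1$. Hence
$$\tfrac14\|p-q\|_1\le \mathrm{AUC}-\tfrac12\le\tfrac12\|p-q\|_1.\tag{2}$$

### 3.2 Procedures, Fairness Criteria, and Price

There are $G\ge2$ groups and $T$ rounds. Let $X(t)$ be the tuple of features acquired by round $t$. Its class-conditional laws in each group are known in that round. The features may be dependent, and they may be chosen by fairAUC or by any other rule. Except in Propositions 4.1 and 4.6, features and releases take finitely many values. Remark 6.4 treats general features.

**Definition 3.1 (Procedure).** In round $t$, a procedure releases a value $R_t$ for each individual. It is drawn from a distribution that depends only on the individual's group, on $X(t)$, and on the earlier releases. The *record* is $R(t)=(R_1,\dots,R_t)$. The procedure is *online* if its rule in round $t$ does not depend on the laws of later features.

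**Definition 3.2 (Fairness criteria).** A record satisfies

- *AUC parity* if its AUC is the same in all groups;
- *ROC parity* if its optimal ROC curve is the same in all groups;
- *separation* if its law given $Y$ is the same in all groups.

Each criterion implies the one before it. ROC parity protects against users who optimize for any threshold. Separation makes every group-blind classifier built on the record fair.

Let $\gamma_t^\star$ be the least ranking error of a single fair release computed from $X(t)$. For AUC parity, it is the largest of the groups' noiseless errors. For the other two criteria, Blackwell's theorem shows that it is the error of the meet.

**Definition 3.3 (Price).** A procedure has price $C$ on an instance if, in every round $t$, its record satisfies the criterion and has ranking error at most $C\gamma_t^\star$.

## 4 Methodology

### 4.1 Strategies for AUC Parity

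Fong et al. measure bias by $1-\min_g\mathrm{AUC}_g/\max_g\mathrm{AUC}_g$. Their noise is *feature-wise*: the new column depends only on the new feature, the group and fresh randomness. This can prevent nearly all learning.

**Proposition 4.1 (Feature-wise noise can stall).** *Suppose two groups start with bias $\beta$ and with AUCs at most $A_0$. There are two binormal auxiliary features that together bring both noiseless AUCs arbitrarily close to $1$ and have the following property. In either order of acquisition, feature-wise noise that never increases the bias leaves both AUCs at most $A_0/(1-\beta)^2$.*

The loss disappears if later columns may return information that was withheld earlier.

**Proposition 4.2 (AUC parity is free).** *An online procedure maintains AUC parity at price $1$.*

### 4.2 The gridROC Procedure

For ROC parity, returning information is not enough. Suppose that in round 1 all groups have the same feature. It reveals $Y$ except at $G$ values, whose mass vectors are close to $(\eta,\eta)$ and have distinct ratios. Releasing this feature is fair and optimal. In round 2, group $g$ learns $Y$ everywhere except at the $g$th value. Its ROC curve must keep the segment belonging to that value, so a common curve must keep all $G$ segments. The error stays near $G^2\eta^2/2$, while the benchmark falls to about $\eta^2/2$.

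The difficulty is that groups get stuck at many slightly different likelihood ratios. We therefore permit only powers of $4$. Put
$$e_i=(2^i,2^{-i}),\qquad\text{so that}\qquad e_i=\tfrac25(e_{i-1}+e_{i+1}).\tag{3}$$
A value of the record has *level* $i$ and *weight* $m$ if its mass vector is $me_i$. The *profile* of a group lists the total weight at each level, and it determines the group's ROC curve.

By (3), removing weight $v_i$ from level $i$ and adding $\frac25v_i$ to each neighboring level conserves both class masses. We call this *toppling* and write $(Nv)_i=\frac25(v_{i-1}+v_{i+1})$.

> **Procedure 1: gridROC ($t$th round)**
>
> **Input:** the common profile $\mu$ of $R(t-1)$, and the masses $(p_g,q_g)$ of $X(t)$ in each group. The empty record has level $0$ and weight $1$.
>
> 1. If $\gamma_t^\star=0$, release the label, which $X(t)$ determines in each group, and skip the remaining steps.
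> 2. Compute $\rho_g(i)=\sum_x\min\{2^{-i}p_g(x),\,2^iq_g(x)\}$ and the capacities $c_i=\frac85\max_g\big(\rho_g(i-1)+\rho_g(i+1)\big)$.
> 3. Let $u$ be the limit of the iteration $v\mapsto(\mu+Nv-c)_+$ started at $0$. Set $\nu=\mu-u+Nu$.
> 4. In each group, release an integer $R_t$ so that every value of the new record has level $R_t$ and the profile is $\nu$.

Step 3 topples all weight in excess of the capacities. Lemma 6.3 shows that Step 4 is always possible and amounts to a linear program.

### 4.3 Theoretical Guarantees for ROC Parity

**Theorem 4.3 (ROC parity has constant price).** *For all $G$ and $T$, gridROC is online and maintains ROC parity at price $(48/5)^2<93$. Conversely, for every $C<17/16$ there is an instance with two groups and two rounds on which no procedure maintains ROC parity at price $C$.*

Two consequences are worth noting.

1. The newest column $R_t$ is the base-4 log-likelihood ratio of the whole record. A user gains nothing by consulting the older columns.
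2. The law of $R_t$ given $Y$ is the same in all groups. Every threshold on $R_t$ therefore satisfies equalized odds, and applying it does not require the protected attribute.

### 4.4 Theoretical Guarantees for Separation

If the whole record must be independent of the group given $Y$, the price does grow with $G$.

**Theorem 4.4 (Separation has price exactly $G^2$).** *An online procedure maintains separation at price $G^2$ for any number of rounds. For every $C<G^2$ there is a two-round instance on which no procedure maintains separation at price $C$.*

For weak features, the number of rounds matters too. Let $\ell_t^\star=\frac12-\gamma_t^\star$ be the benchmark lift.

**Theorem 4.5 (Lift under separation).** *Let $G=2$ and let $T$ be known. An online procedure maintains separation with lift at least $\ell_t^\star/(25\sqrt T)$ in every round. If an online procedure maintains separation with lift at least $c\,\ell_t^\star$ in every round of every instance, then $c\le4/\sqrt T$.*

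Neither loss occurs in the classical model behind Fisher's linear discriminant.

**Proposition 4.6 (Equal class covariances).** *Suppose that in each group the features are jointly normal given $Y$, with an invertible covariance matrix that does not depend on $Y$. Then an online procedure maintains separation and gives every group the AUC $\min_g\mathrm{AUC}_g(X(t))$ in every round.*

## 5 Conclusion

The cost of irrevocable noise depends on what is being equalized. It is nothing for AUCs, a constant factor for ROC curves, and a factor of $G^2$ for class-conditional distributions.

The results have limitations. First, we do not determine the constant for ROC parity, and $93$ improves on $G^2$ only when $G\ge10$. Second, we work with known distributions and make no claim about sample size or running time. The linear program in gridROC grows with the number of possible records. Third, the lower bounds are worst-case statements that use AUCs close to $1$ or to $\frac12$. Finally, we leave open the analogues of Theorem 4.5 for ROC parity and for procedures that know the future.

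## 6 Proofs

Throughout, $K_g(r\mid x)$ is the probability of the record $r$ for a member of group $g$ with features $x$. The mass vector of $r$ in that group is $\sum_xK_g(r\mid x)(p_g(x),q_g(x))$.

### 6.1 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Call the groups $a$ and $b$. Let $\xi_1,\xi_2$ be standard normal variables, independent of each other and of everything else. Put $Z^1=MY+\xi_1$ in group $a$ and $Z^1=\xi_1$ in group $b$. Define $Z^2$ from $\xi_2$ with the groups exchanged. Both noiseless AUCs tend to $1$ as $M\to\infty$.

In each round, there is one group in which the new column is independent of the label and the old columns. That group's AUC does not change. Since the bias is at most $\beta$, the other group's AUC exceeds it by a factor of at most $1/(1-\beta)$. So the larger AUC grows by at most this factor in each of the two rounds. ∎

*Proof of Proposition 4.2.* Let $A_t=\min_g\mathrm{AUC}_g(X(t))$, with $A_0=\frac12$. This sequence is nondecreasing. Suppose $R(t-1)$ has AUC $A_{t-1}$ in all groups. In group $g$, release $X(t)$ with probability $\lambda$, and a blank otherwise. By (1), the AUC of the record is continuous in $\lambda$. It equals $A_{t-1}$ at $\lambda=0$ and is at least $A_t$ at $\lambda=1$. Choose $\lambda$ so that it equals $A_t$. ∎

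### 6.2 Proof of the Upper Bound in Theorem 4.3

Once $\gamma_t^\star=0$, all groups have the perfect ROC curve from then on. So assume $\gamma_t^\star>0$. By induction, every value of $R(t-1)$ with nonzero mass has a level, and all groups have the same finitely supported profile $\mu$.

**Lemma 6.1 (The target profile).** *The limit $u$ exists and has finite support. Moreover, $u=(\mu+Nu-c)_+$ and $0\le\nu\le c$.*

*Proof.* The map $\Psi(v)=(\mu+Nv-c)_+$ is monotone, so the iterates $v^n=\Psi^n(0)$ increase. Each has finite support and is bounded by $5\|\mu\|_\infty$. They therefore converge to a fixed point $u$. The fixed-point equation gives $\nu=\min\{\mu+Nu,\,c\}$, so $0\le\nu\le c$.

Let $\nu^n=\mu-v^n+Nv^n$. Since $v^n\ge v^{n-1}$, we have $\nu^n_i\ge c_i$ wherever $v_i^n>0$. Elsewhere $\nu_i^n\ge0$. By (3), $\sum_i\nu_i^ne_i=\sum_i\mu_ie_i=(1,1)$. Hence
$$\sum_{i:\,v_i^n>0}c_i\,(2^i+2^{-i})\le2.$$
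Because $\gamma_t^\star>0$, some group has a value $x$ with $p_g(x),q_g(x)>0$. So $c_i\ge c'2^{-|i|}$ for some $c'>0$. The supports of the $v^n$ thus increase and have at most $2/c'$ elements, and $u$ has finite support. ∎

Fix a group $g$ and a finite interval $I$ containing the supports of $\mu$, $u$ and $Nu$. A *plan* is an array $K(h,i\mid x)\ge0$, indexed by old records $h$, levels $i\in I$ and values $x$ of $X(t)$, such that:

- $\sum_iK(h,i\mid x)=K_g(h\mid x)$ for all $h$ and $x$;
- the mass vector of each $(h,i)$ is a nonnegative multiple of $e_i$.

A plan is a valid release rule. Its constraints and its profile are linear in $K$.

Say that $(h,i)$ *contains* $x$ if $K(h,i\mid x)>0$. Call $(h,i)$ *movable* if it contains a value with $p_g>4^{i+1}q_g$ and a value with $p_g<4^{i-1}q_g$. Otherwise call it *stuck*.

**Lemma 6.2 (Stuck weight fits within the capacity).** *In any plan, the stuck records at level $i$ have total weight at most $c_i$.*

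*Proof.* Divide each term of the sum defining $\rho_g(j)$ among the records, in the proportions $K(\cdot\mid x)$. Consider a stuck record at level $i$ with weight $m$.

Suppose all its values satisfy $p_g\le4^{i+1}q_g$. Each such value has
$$\min\{2^{-i-1}p_g,\,2^{i+1}q_g\}=2^{-i-1}p_g,\qquad \min\{2^{-i+1}p_g,\,2^{i-1}q_g\}\ge2^{-i-3}p_g.$$
The record has positive-class mass $2^im$. It therefore contributes $m/2$ to $\rho_g(i+1)$ and at least $m/8$ to $\rho_g(i-1)$.

If instead all its values satisfy $p_g\ge4^{i-1}q_g$, the symmetric computation gives $m/2$ to $\rho_g(i-1)$ and at least $m/8$ to $\rho_g(i+1)$. Summing over stuck records, $\rho_g(i-1)+\rho_g(i+1)$ is at least $\frac58$ of their total weight. ∎

**Lemma 6.3 (Every group reaches the target).** *There is a plan with profile $\nu$.*

*Proof.* Consider the pairs $(K,v)$ such that $0\le v\le u$ and $K$ is a plan with profile $\mu-v+Nv$. They form a compact polytope. It is nonempty, since we may take $v=0$ and repeat the level of each old record. Choose a pair that maximizes $\sum_iv_i$.

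Suppose its profile exceeds $c_i$ at some level $i$. Then
$$v_i<\mu_i+(Nv)_i-c_i\le\mu_i+(Nu)_i-c_i\le u_i.$$
In particular $u_i>0$, so $i\pm1\in I$.

By Lemma 6.2, some record $(h,i)$ is movable. Both $e_{i-1}$ and $e_{i+1}$ lie in the cone spanned by the mass vectors of its two witnessing values. For small $\epsilon>0$, we can therefore reassign portions of those two values so that $(h,i-1)$ gains $\frac25\epsilon e_{i-1}$ and $(h,i+1)$ gains $\frac25\epsilon e_{i+1}$. By (3), the record $(h,i)$ loses exactly $\epsilon e_i$. The result is a feasible pair with $v_i$ increased by $\epsilon$, a contradiction.

Hence $\mu-v+Nv\le c$. Together with $v\ge0$, this says $v\ge\Psi(v)$. Monotonicity gives $v\ge\Psi^n(0)$ for all $n$, so $v=u$. ∎

The profile $\nu$ does not depend on $g$. This proves ROC parity and completes the induction.

It remains to bound the error. We have $\langle e_i,e_j\rangle=2^{-|i-j|}$, and this symmetric matrix has row sums $3$. For a finitely supported $z\ge0$, the experiment $E_z=(z_ie_i)_i$ therefore satisfies
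$$\langle E_z,E_z\rangle\le3\|z\|_2^2.\tag{4}$$
Let $E^\star$ be the meet of the groups' experiments in round $t$, and let $\rho^\star(i)=\langle E^\star,e_i\rangle$. By Cauchy–Schwarz and (4),
$$\sum_iz_i\rho^\star(i)=\langle E^\star,E_z\rangle\le\sqrt{6\gamma_t^\star}\,\|z\|_2 .$$
Thus $\|\rho^\star\|_2^2\le6\gamma_t^\star$.

The number $\rho_g(i)$ is the minimum of $2^i\,\mathrm{FP}+2^{-i}\,\mathrm{FN}$ over the error set of group $g$. The number $\rho^\star(i)$ is the minimum over the smaller set $\mathcal C(E^\star)$. Hence $\rho_g\le\rho^\star$ for every $g$, and $\|c\|_2\le\frac{16}5\|\rho^\star\|_2$. Using (1), (4) and $0\le\nu\le c$,
$$\gamma(R(t))\le\tfrac32\|c\|_2^2\le\tfrac32\left(\tfrac{16}5\right)^2\cdot6\gamma_t^\star=\left(\tfrac{48}5\right)^2\gamma_t^\star.\qquad∎$$

**Remark 6.4 (General features).** Suppose the features are not finite-valued. In round $t$, quantize each group's likelihood ratio finely enough that its ranking error rises by at most $\epsilon\gamma_t^\star/G$. If $\gamma_t^\star=0$, two values suffice. The area outside the intersection of the error sets then rises by at most $\epsilon\gamma_t^\star$. Running gridROC on the accumulated quantized values gives price $93$ for arbitrary distributions.

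### 6.3 Proof of the Upper Bound in Theorem 4.4

Suppose $R(t-1)$ satisfies separation. For each old record $h$, let $E_{g,h}$ be the experiment with mass vectors $K_g(h\mid x)(p_g(x),q_g(x))$, where $x$ ranges over the values of $X(t)$. Its total does not depend on $g$. For individuals with record $h$, release the meet of $E_{1,h},\dots,E_{G,h}$. The new record satisfies separation, and its error set is
$$\mathcal C=\sum_h\bigcap_g\mathcal C(E_{g,h}).$$

The noiseless error set of group $g$ is $\mathcal C_g=\sum_h\mathcal C(E_{g,h})$. Take $z\in\bigcap_g\mathcal C_g$, and for each $g$ write $z=\sum_hz_{g,h}$ with $z_{g,h}\in\mathcal C(E_{g,h})$. Error sets lie in the nonnegative quadrant and are closed upward. So $\sum_gz_{g,h}\in\bigcap_g\mathcal C(E_{g,h})$, and summing over $h$ gives $Gz\in\mathcal C$.

Thus $\mathcal C$ contains the dilation of $\bigcap_g\mathcal C_g$ by $G$. The area outside $\mathcal C$ is at most $G^2\gamma_t^\star$. ∎

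### 6.4 Proofs of the Lower Bounds in Theorems 4.3 and 4.4

Both proofs use the same first round. Fix $n\ge2$ and $0<\epsilon\le\frac14$, and put $\eta=\epsilon^{n+1}$. In every group, $X(1)$ takes the values $j=1,\dots,n$ with masses
$$p(j)=\epsilon^{n+1-j},\qquad q(j)=\epsilon^j.$$
Each of these masses is at least $4\eta$. The remaining mass lies on two values that reveal $Y$. An accurate first release must keep the values $1,\dots,n$ nearly distinguishable.

**Lemma 6.5 (Small overlap).** *Let a release have class-conditional laws $P,Q$ and ranking error at most $C\gamma_1^\star$. Suppose $P\ge p(j)\kappa$ and $Q\ge q(k)\kappa'$ for probability vectors $\kappa,\kappa'$ and indices $j>k$. Then*
$$\sum_r\min\{\kappa(r),\kappa'(r)\}\le\omega:=n\sqrt{C\epsilon}.$$

*Proof.* Call the sum $o$. By (1) and monotonicity, the ranking error is at least $\frac12p(j)q(k)o^2\ge\frac12\epsilon^no^2$. Also $\gamma_1^\star=\frac12\sum_{j,k}\epsilon^{n+1+|j-k|}\le\frac12n^2\epsilon^{n+1}$. Comparing the two bounds gives the claim. ∎

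*Lower bound in Theorem 4.4.* Take $n=G$. In group $g$, the second feature reveals $Y$ except on a part of $\{X(1)=g\}$ with mass vector $(\eta,\eta)$, where it is blank. All groups have the same noiseless ROC curve, and $\gamma_2^\star=\eta^2/2$.

Suppose a procedure maintains separation at price $C$. Let $\kappa_g$ be the law of $R_1$ for members of group $g$ with $X(1)=g$. The common laws of $R_1$ satisfy $P\ge p(g)\kappa_g$ and $Q\ge q(g)\kappa_g$ for every $g$. By Lemma 6.5, any two of the $\kappa_g$ have overlap at most $\omega$.

Let $\tilde\kappa_g$ be the law of $R(2)$ for the blank members of group $g$. Its first marginal is $\kappa_g$, so these laws also have pairwise overlaps at most $\omega$. Therefore
$$\sum_r\max_g\tilde\kappa_g(r)\ge G-\tbinom G2\omega.$$
By separation, both class-conditional laws of $R(2)$ are at least $\eta\max_g\tilde\kappa_g$. For small $\epsilon$, (1) now gives $C\ge\big(G-\binom G2\omega\big)^2$. The right side tends to $G^2$ as $\epsilon\to0$. ∎

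*Lower bound in Theorem 4.3.* Take $n=2$. The second feature reveals $Y$ except on the following parts, where it is blank.

- In group $a$: a part of $\{X(1)=1\}$ with masses $(\eta,3\eta)$, and a part of $\{X(1)=2\}$ with masses $(3\eta,\eta)$.
- In group $b$: a part of $\{X(1)=1\}$ with masses $(4\eta,4\eta)$.

Merging the two blank values of group $a$ gives the ROC curve of group $b$. So $\gamma_2^\star=8\eta^2$.

Suppose a procedure maintains ROC parity at price $C$. In group $a$, let $\kappa_j$ be the law of $R_1$ given $X(1)=j$. Put $H_1=\{\kappa_1\ge\kappa_2\}$ and let $H_2$ be its complement. Lemma 6.5 gives $\kappa_j(H_j)\ge1-\omega$ for $j=1,2$.

Let $E=(P,Q)$ be the experiment of $R(2)$ in group $a$, and define
$$F_j(s)=\sum_{r:\,r_1\in H_j}\min\{P(r),sQ(r)\},\qquad F=F_1+F_2.$$
The two blank values give $F_1(\frac13)\ge(1-\omega)\eta$ and $F_2(3)\ge3(1-\omega)\eta$. Termwise, $F_1(3)\ge F_1(1)$ and $3F_2(\frac13)\ge F_2(1)$. Hence
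$$3F(\tfrac13)+F(3)\ge F(1)+6(1-\omega)\eta.$$
The number $F(1)$ is the least value of $\mathrm{FP}+\mathrm{FN}$. By ROC parity it is the same in group $b$, so $F(1)\ge4\eta$.

Let $E'$ be the list $(1,3),(3,1),(6,6)$. Then $\langle E',E'\rangle=68$, and
$$\langle E,E'\rangle=3F(\tfrac13)+F(3)+6F(1)\ge(34-6\omega)\eta.$$
For small $\epsilon$, Cauchy–Schwarz gives $16C\eta^2\ge\langle E,E\rangle\ge(34-6\omega)^2\eta^2/68$. The right side is $(17-o(1))\eta^2$ as $\epsilon\to0$, which is impossible if $C<17/16$. ∎

### 6.5 Proof of Theorem 4.5

#### 6.5.1 The procedure

Let $\epsilon=1/(2\sqrt T)$. Each release is a sign $\pm1$.

Fix an old record $h$. Let $\delta_g(h)$ be the total variation distance between the two class-conditional laws of $X(t)$ given $h$ in group $g$. Let $B_g$ indicate the values that are more likely under $Y=1$ given $h$, and let $\alpha_g$ be its mean given $h$ and $Y=0$. With $\delta(h)=\min_g\delta_g(h)$, release a sign with mean
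$$\epsilon\,\frac{\delta(h)}{\delta_g(h)}\,(B_g-\alpha_g)\in[-\epsilon,\epsilon],\tag{5}$$
taken to be $0$ if $\delta(h)=0$.

Given $h$, the sign has mean $0$ under $Y=0$ and mean $\epsilon\delta(h)$ under $Y=1$, in both groups. So separation holds, and the record is uniform under $Y=0$.

Let $P,Q$ be the class-conditional laws of $R(t-1)$. Let $V_t$ be the $\ell_1$ distance between those of $R(t)$. Then
$$V_t=\sum_h\max\{|P(h)-Q(h)|,\ \epsilon P(h)\delta(h)\}\ge\max\Big\{V_{t-1},\ \epsilon\sum_hP(h)\delta(h)\Big\}.\tag{6}$$

Let $W_g=\|p_g-q_g\|_1$ and $W=\min_gW_g$. By (2), $W\ge2\ell_t^\star$, so we may assume $W>0$. Define the probability vector $\pi_g=\sum_xK_g(\cdot\mid x)\,|p_g(x)-q_g(x)|/W_g$ on old records. By the triangle inequality,
$$2P(h)\delta_g(h)=\sum_xK_g(h\mid x)\Big|p_g(x)-\frac{P(h)}{Q(h)}q_g(x)\Big|\ge W\pi_g(h)-|P(h)-Q(h)|.\tag{7}$$

By (5), the density of $K_g(\cdot\mid x)$ with respect to the uniform law $Q$ has second moment at most $(1+\epsilon^2)^T\le e^{1/4}$. Cauchy–Schwarz and convexity give $\|\pi_g-Q\|_1\le\sqrt{e^{1/4}-1}<\frac35$. So $\sum_h\min_g\pi_g(h)\ge\frac25$.

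Take the minimum over $g$ in (7), sum over $h$, and use (6). This gives $2V_t/\epsilon\ge\frac25W-V_t$. Hence
$$V_t\ge\frac{2W}{5(4\sqrt T+1)}\ge\frac{4\ell_t^\star}{25\sqrt T}.$$
By (2), the lift is at least $\ell_t^\star/(25\sqrt T)$. ∎

#### 6.5.2 The impossibility

Fix an online procedure with guarantee $c$. Let $\zeta>0$ be small and put $\theta_t=\zeta^{T+1-t}$. Constants in $O(\cdot)$ depend only on $T$.

Given $Y$, let $U_1,\dots,U_T$ be independent signs with means $(2Y-1)\theta_t$. We choose signs $\sigma_1,\dots,\sigma_T$ one at a time. In group $a$, the $t$th feature is $U_t$ if $U_s=\sigma_s$ for all $s<t$, and is blank otherwise. Group $b$ is the same with $-\sigma_s$ in place of $\sigma_s$. The laws of $X(t)$ do not depend on $\sigma_t$, so we may choose $\sigma_t$ after seeing the procedure's rule for round $t$.

In each group, let $x_+$ and $x_-$ be the two values of $X(t)$ whose last entry is not blank. Put $w=2^{1-t}\theta_t$. Since $\theta_s\le\zeta\theta_t$ for $s<t$,
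$$(p_g-q_g)/w=\mathbb I_{x_+}-\mathbb I_{x_-}+O(\zeta)\quad\text{in }\ell_1.\tag{8}$$
Applying (5) once, with $\epsilon=1$ and an empty record, shows that $\ell_t^\star\ge(1-O(\zeta))w/4$.

Let $a_\pm$ and $b_\pm$ be the laws of $R(t)$ given $x_\pm$ in the two groups. Put $D_a=a_+-a_-$ and $D_b=b_+-b_-$. Let $P,Q$ now be the common class-conditional laws of $R(t)$. By (8), both $D_a$ and $D_b$ are within $O(\zeta)$ of $(P-Q)/w$ in $\ell_1$. By (2), $\|P-Q\|_1\ge2c\,\ell_t^\star$. Therefore
$$\|D_a\|_1\ge c/2-O(\zeta),\qquad\|D_a-D_b\|_1=O(\zeta).\tag{9}$$

Choose $\sigma_t$ to minimize $\beta_t:=\sum_r\sqrt{a_{\sigma_t}(r)\,b_{-\sigma_t}(r)}$, and put $\beta_0=1$. At each record we have the identity
$$(a_++a_-)(b_++b_-)=m^2+d^2,$$
where
$$m=\sqrt{a_+b_-}+\sqrt{a_-b_+},\qquad d=\big|\sqrt{a_+b_+}-\sqrt{a_-b_-}\big|.$$
We use three estimates.

1. By the choice of $\sigma_t$, $\sum_rm\ge2\beta_t$.
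2. If $D_a$ and $D_b$ have the same sign at $r$, then $d\ge\min\{|D_a|,|D_b|\}$ there. This is because $\sqrt{(y+z)(y'+z)}\ge\sqrt{yy'}+z$ for $y,y',z\ge0$. So $d\ge|D_a|-|D_a-D_b|$ at every record, and (9) gives $\sum_rd\ge c/2-O(\zeta)$.
3. The marginals of $a_\pm$ and of $b_\pm$ on $R(t-1)$ are the two laws that define $\beta_{t-1}$. Cauchy–Schwarz over the last release gives $\sum_r\sqrt{(a_++a_-)(b_++b_-)}\le2\beta_{t-1}$.

The triangle inequality in $\mathbb R^2$ now yields
$$4\beta_{t-1}^2\ge\Big(\sum_rm\Big)^2+\Big(\sum_rd\Big)^2\ge4\beta_t^2+c^2/4-O(\zeta).$$
Summing over $t$ and letting $\zeta\to0$ gives $Tc^2\le16$. ∎

### 6.6 Proof of Proposition 4.6

Fix a group. Let $\Delta_t$ be the difference between the class means of $X(t)$, let $\Sigma_t$ be its class-conditional covariance matrix, and put $D_t=\Delta_t^\top\Sigma_t^{-1}\Delta_t$. The log-likelihood ratio $S_t$ of $X(t)$ is affine, with coefficient vector $\Sigma_t^{-1}\Delta_t$. Given $Y=y$, the sequence $(S_t)$ is therefore normal, with means $(y-\frac12)D_t$ and with $\mathrm{Cov}(S_s,S_t)=D_s$ for $s\le t$. This is the law of a Brownian motion $W$ with drift $y-\frac12$, observed at the times $D_t$.

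Put $S_0=D_0=0$. In round $t$, join $S_{t-1}$ to $S_t$ by a fresh Brownian bridge on $[D_{t-1},D_t]$. The law of a bridge does not depend on the drift, so this constructs $W$ on $[0,D_t]$ without using $Y$. Release $W(d_t)$, where $d_t$ is the smallest value of $D_t$ over the groups.

Given $Y$, the record has the same law in every group. Its log-likelihood ratio is $W(d_t)$. Its AUC is therefore $\Phi(\sqrt{d_t/2})$, where $\Phi$ is the standard normal distribution function. This equals $\min_g\mathrm{AUC}_g(X(t))$. ∎
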